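# THE PRICE OF ONE DEGREE OF FREEDOM IN SIMULATION INPUT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study confidence intervals for simulation outputs in $[0,1]$ that are formed by optimizing over an uncertainty set of input distributions, chosen independently of the output, and adding a margin $c/n$, where $n$ is the total data size. The run lengths $T_i\ge2$ are fixed, the data sizes $n_i$ grow proportionally, and the influence functions may vanish. We find a sharp threshold $\tau=\lim n\sum_iT_i(T_i-1)/(2n_i)$. For $c>\tau$, the empirical likelihood ball with one degree of freedom is asymptotically valid for all fixed inputs and outputs. For $0<c<\tau$ and inputs with $k$ categories, the optimal calibration has $\delta(c)k$ degrees of freedom as $k\to\infty$, with an explicit $\delta(c)>0$, and no uncertainty set of any shape has asymptotically shorter worst-case intervals for means. If validity is required uniformly over all input distributions on $[0,1]$, the optimal worst-case length of the interval for a probability tends to $(1-\sqrt{c/\tau})_+$.

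## 1 INTRODUCTION

A simulation driven by estimated input distributions inherits the error of the estimation. Lam and Qian (2016) account for this error by minimizing and maximizing the performance measure over a Burg-entropy ball around the data. Building on the empirical likelihood (EL) method of Owen (1988), they show that a $\chi^2$-quantile with one degree of freedom calibrates the ball, and the same ball serves every output. Goodness-of-fit calibration in distributionally robust optimization (DRO) instead uses about one degree of freedom per category of each input (Ben-Tal et al. 2013). Their Theorem 4 gives a confidence interval (CI) up to an unspecified remainder, of order $n^{-1+\epsilon}$ for bounded outputs, provided some influence function is nonzero.

This proviso matters. Suppose that jobs are routed independently among ten servers, and the target is the probability that two given jobs meet. If the true routing is uniform, the target is at its unique minimum, so the CI covers it only when the ball contains the truth. The nominal 95% CI then has limiting coverage $P(\chi^2_9\le\chi^2_{1,0.95})<0.1$.

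This paper determines what it costs to remove the proviso. One can pay with an additive margin or with a different uncertainty set, and we find the optimal tradeoff between the two. There is a critical margin, equal to first order to the probability that a resampled run uses some observation twice. Above it, the original ball needs no change. Below it, every uncertainty set loses a factor of order $\sqrt k$ on inputs with $k$ categories, even in its intervals for means.

Our results should be compared with several lines of work. The guarantees of Lam and Qian (2017) and Duchi, Glynn, and Namkoong (2021), and the higher-order corrections of He and Lam (2021), assume a nonzero influence function. Namkoong (2026) studies EL for directionally differentiable functionals, and Chen and Fang (2019) treat vanishing derivatives by procedures tailored to the functional. Closest in spirit is Gupta (2019), who shows that for constraints concave in the parameter, uncertainty sets can be smaller than confidence regions by the square root of the dimension. We share his use of a normal posterior to compare arbitrary sets. Simulation outputs need not be concave, and we determine how much of the saving survives at each margin. The critical margin is the birthday bound of Freedman (1977). That it bounds the bias of the plug-in estimate is classical.

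Our main contribution is a pair of lower bounds that hold for all uncertainty sets, each with a matching construction. As another contribution, we show that above the threshold the $\chi^2_1$-quantile needs no inflation. This rests on an inequality for the median of a Gaussian quadratic polynomial.

Section 2 states the results. Section 3 proves the guarantees for the EL ball. Section 4 treats arbitrary uncertainty sets.

## 2 CONFIDENCE INTERVALS WITH AN ADDITIVE MARGIN

Let $P=(P_1,\ldots,P_m)$ be the input distributions. An *output* is a bounded measurable function $h$, and its performance measure is
$$Z_h(P)=\mathbb E\,h(\mathbf X_1,\ldots,\mathbf X_m),\qquad \mathbf X_i=(X_i(1),\ldots,X_i(T_i)),$$
where all $X_i(t)\sim P_i$ are independent. We call a pair $(i,t)$ a *slot*. We observe independent data $X_{i,1},\ldots,X_{i,n_i}$ from each $P_i$, with empirical distribution $\hat P_i$, and put $n=\sum_in_i$. The following holds throughout.

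**Assumption 1** The number $m$, the run lengths $T_i\ge2$ and the level $\alpha\in(0,1/2)$ are fixed, and $n_i/n\to\nu_i>0$.

Define
$$a_i=\frac{T_i(T_i-1)}{2\nu_i},\qquad \tau=\sum_{i=1}^ma_i .$$

A *rule* assigns to the data a nonempty set $\mathscr A$ of tuples $Q=(Q_1,\ldots,Q_m)$ of distributions. It may use independent randomization, but it does not depend on $h$. The set need not be convex or supported on the data. We take its graph to be Borel, so that the infima below are universally measurable. Let
$$\mathscr L(h)=\inf_{Q\in\mathscr A}Z_h(Q),\qquad \mathscr U(h)=\sup_{Q\in\mathscr A}Z_h(Q).$$
For $0\le h\le1$, the coverage with margin $c/n$ is
$$C_n(P,h)=\mathbb P\big(\mathscr L(h)-c/n\le Z_h(P)\le\mathscr U(h)+c/n\big).$$

The *EL ball of size* $\eta$ consists of the probability weights $w_{i,j}$ on the observations of each model that satisfy
$$-2\sum_{i=1}^m\sum_{j=1}^{n_i}\log(n_iw_{i,j})\le\eta .$$
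Lam and Qian (2016) take $\eta=\chi^2_{1,1-\alpha}$. We write $\Phi$ for the standard normal distribution function and $z_p=\Phi^{-1}(p)$.

### 2.1 One Degree of Freedom above the Threshold

**Theorem 1** Let $c>\tau$, and use the EL ball of size $\chi^2_{1,1-\alpha}$. For every $P$ and every finite-dimensional linear space $\mathscr H$ of outputs,
$$\liminf_{n\to\infty}\ \inf_{h\in\mathscr H,\ 0\le h\le1}C_n(P,h)\ge1-\alpha .$$

There is no condition on the influence functions. The theorem covers every fixed output in $[0,1]$. For finitely supported inputs, it is uniform over all such outputs.

### 2.2 Optimal Degrees of Freedom for Finite Supports

Let each input take values in $\{1,\ldots,k\}$. A *linear output* $h=\sum_ih_i(X_i(1))$ has standard error $\sigma_n=(\sum_i\operatorname{Var}(h_i(X_i(1)))/n_i)^{1/2}$. Let $r_k(c)$ be the infimum of the $r\ge0$ for which some rule satisfies, at every $P$:

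(i) $\liminf_nC_n(P,h)\ge1-\alpha$ for every output $0\le h\le1$;

(ii) $\mathscr U(h)-\mathscr L(h)\le(2r+o_p(1))\sigma_n$ for every linear output with $\sigma_n>0$.

Thus $r_k(c)$ is the best half-length, in standard errors, that a valid rule can guarantee for means. Put
$$\delta(c)=\min\Big\{\sum_{i=1}^m(1-s_i)^2:\ \sum_{i=1}^ma_is_i^2\le c\Big\}.\tag{1}$$

**Theorem 2** (a) If $c>\tau$, then $r_k(c)=z_{1-\alpha/2}$ for every $k\ge2$.

(b) If $0<c<\tau$, then as $k\to\infty$,
$$r_k(c)=\sqrt{\delta(c)k}+\frac{z_{1-\alpha}}{\sqrt2}+o(1)=\sqrt{\chi^2_{\delta(c)k,\,1-\alpha}}+o(1).$$

An EL ball attains the value in (a), and attains the value in (b) up to $o(1)$, with (i) holding uniformly in $h$.

The second equality in (b) is the usual expansion of a $\chi^2$-quantile. When the $a_i$ are equal, the optimal number of degrees of freedom is
$$mk\big(1-\sqrt{c/\tau}\big)^2 .$$
As $c\downarrow0$, this recovers the goodness-of-fit calibration to leading order. For no $c<\tau$ can a valid rule stay within a constant factor of the usual interval length for all $k$.

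The lower bounds also apply to rules whose validity at each $P$ is uniform over outputs with a nonzero influence function. Indeed, their proofs use only $P$ with full support. At such $P$, an output $h$ with vanishing influence functions is the uniform limit of the nondegenerate outputs $(1-\epsilon)h+\epsilon\mathbf 1\{X_1(1)=1\}$. For fixed $n$, $C_n(P,h)$ is upper semicontinuous in $h$, so the guarantee passes to the limit.

### 2.3 Optimal Length for Unrestricted Inputs

Now let the inputs take values in $[0,1]$. Let $\ell_n(c)$ be the infimum of the $\ell$ for which some rule has two properties. First, $C_n(P,h)\ge1-\alpha$ for all $P$ and all $0\le h\le1$. Second, its interval $[\mathscr L,\mathscr U]$ for any probability $P_i(A)$ always has length at most $\ell$.

**Theorem 3** For every $c\ge0$,
$$\lim_{n\to\infty}\ell_n(c)=\big(1-\sqrt{c/\tau}\big)_+ .$$
If $c>\tau$, then $\ell_n(c)=O(n^{-1/2})$.

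So an arbitrarily small relative change in a margin of order $1/n$ separates root-$n$ intervals from intervals that do not shrink. The obstruction comes from using one set of input distributions for all outputs. For a given output, an interval centered at the unbiased U-statistic has uniform coverage and length $O(n^{-1/2})$ (Hoeffding 1963).

## 3 COVERAGE OF THE EMPIRICAL LIKELIHOOD BALL

Let $\gamma$ denote standard Gaussian measure on a Euclidean space, and let $W\sim\gamma$. We use two classical inequalities.

*Isoperimetry* (Borell 1975). If $\gamma(A)\ge\Phi(a)$ and $t>0$, then $\mathbb P(\operatorname{dist}(W,A)<t)\ge\Phi(a+t)$.

*Ehrhard's inequality* (Ehrhard 1983). For nonempty closed convex sets $A,B$ and $0<\theta<1$,
$$\Phi^{-1}\big(\gamma(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B)).$$

Applied to sublevel sets, the latter shows that a convex function $g(W)$ has the law of $\psi(N)$, where $\psi$ is convex and nondecreasing and $N$ is standard normal. Jensen's inequality then gives $\mathbb P(g(W)\le\mathbb Eg(W))\ge1/2$ (Kwapień 1994).

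### 3.1 Quadratic Approximation

Fix $P$. Let $H=\bigoplus_iL^2_0(P_i)$ be the space of tuples of mean-zero square-integrable functions, with norm $|\cdot|$. For $u\in H$, put $S_{i,t}=u_i(X_i(t))/\sqrt{\nu_i}$. Define $b_h\in H$ and a self-adjoint operator $K_h$ by
$$\langle b_h,u\rangle=\mathbb E\Big[h\sum_{i,t}S_{i,t}\Big],\qquad
\langle u,K_hu\rangle=\frac12\mathbb E\Big[h\Big\{\Big(\sum_{i,t}S_{i,t}\Big)^2-\sum_{i,t}S_{i,t}^2\Big\}\Big].$$
The $i$-th component of $b_h$ is the centered influence function divided by $\sqrt{\nu_i}$.

Write $\mu=Z_h(P)$. Let $\mu_i$ be the mean of $h$ when a uniformly chosen pair of slots of model $i$ receives one common draw from $P_i$. Put $\beta_h=\sum_ia_i(\mu_i-\mu)$.

**Proposition 1** If $0\le h\le1$ and $b_h=0$, then $K_h\succeq-\mu\tau I$ and $\beta_h\le(1-\mu)\tau$. If the supports are finite, the $i$-th diagonal block of $K_h$ has trace $a_i(\mu_i-\mu)$.

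*Proof.* Since $b_h=0$, we have $\sum_t\mathbb E[h\mid X_i(t)=x]=T_i\mu$ for $P_i$-almost every $x$. Using $h\ge0$ and $T_i/(2\nu_i)\le a_i\le\tau$, we get
$$\langle u,K_hu\rangle\ge-\frac12\mathbb E\Big[h\sum_{i,t}S_{i,t}^2\Big]=-\mu\sum_i\frac{T_i}{2\nu_i}|u_i|^2\ge-\mu\tau|u|^2 .$$
The bound on $\beta_h$ follows from $\mu_i\le1$. The trace formula follows from $\sum_le_l(x)e_l(x')=\mathbf 1\{x=x'\}/P_i(x)-1$, valid for any orthonormal basis $(e_l)$ of $L_0^2(P_i)$. □

The two bounds $\mu\tau$ and $(1-\mu)\tau$ add up to $\tau$. This will allow one margin to pay for both skewness and bias.

**Proposition 2** Let $h_n\to h$ in a finite-dimensional space $\mathscr H$ of outputs. Let $0<r<\sqrt\eta$ and $\epsilon>0$. There exist a finite-dimensional $V\subset H$ containing all $b_{h_n}$, random vectors $W_n\in V$ converging in law to $W$, and weights $w(x)$ indexed by $x\in V$, $|x|\le r$, with the following properties.

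With probability tending to one, all $w(x)$ lie in the EL ball of size $\eta$. Moreover, with $u=W_n+x$ and $K$ the compression of $K_h$ to $V$,
$$n\{Z_{h_n}(w(x))-Z_{h_n}(P)\}=\sqrt n\langle b_{h_n},u\rangle+\langle u,Ku\rangle-\operatorname{tr}K+\beta_h+R_n(x),\tag{2}$$
where
$$\sup_x|R_n(x)|\le\xi_n+|b_{h_n}|O_p(1)+o_p(1),\qquad \mathbb E\xi_n^2\le\epsilon .$$
For finite supports one can take $V=H$ and $\xi_n=0$.

*Proof.* Take $V=\bigoplus_iV_i$, where the $V_i$ are finite-dimensional spaces of bounded mean-zero functions and $V$ contains $b_{h'}$ for all $h'\in\mathscr H$. Put $\Delta_i=\hat P_i-P_i$, and define $W_n$ by $\langle W_n,v\rangle=\sum_i\sqrt{n\nu_i}\int v_i\,d\Delta_i$ for $v\in V$. It converges by the central limit theorem. With $\bar x_i=\int x_i\,d\hat P_i$, let
$$w_{i,j}(x)=\frac1{n_i}\Big(1+\frac{x_i(X_{i,j})-\bar x_i}{\sqrt{n\nu_i}}\Big).$$
Taylor expansion gives $-2\sum_{i,j}\log(n_iw_{i,j}(x))=|x|^2+o_p(1)$ uniformly in $x$, which proves feasibility. The corresponding distributions satisfy
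$$Q_i-P_i=\Delta_i+\frac{x_iP_i}{\sqrt{n\nu_i}}+\Gamma_i,\qquad \Gamma_i=\frac{(x_i-\bar x_i)\Delta_i-\bar x_iP_i}{\sqrt{n\nu_i}} .$$

The integral of a fixed bounded function against $j$ factors from $\{\Delta_1,\ldots,\Delta_m\}$ has second moment $O(n^{-j})$. To see this, expand the square and note that terms in which some observation occurs only once have mean zero. The resulting $O_p$ bounds are uniform over bounded subsets of finite-dimensional spaces.

Expand $Z_{h_n}(Q)-Z_{h_n}(P)$ multilinearly, according to the slots that receive $Q_i-P_i$. The one-slot terms sum to $n^{-1/2}\langle b_{h_n},u\rangle+|b_{h_n}|O_p(n^{-1})$. Terms with at least three slots, and two-slot terms involving some $\Gamma_i$, are $O_p(n^{-3/2})$. In the remaining two-slot terms, replacing $h_n$ by $h$ costs $o_p(n^{-1})$.

For a pair $J$ of slots from models $i,i'$, obtain $g_J$ from $h$ by integrating out the other slots and centering in both variables. Centering does not change these terms, since the integrating measures have mass zero. Write $g_J$ as its orthogonal projection on $V_i\otimes V_{i'}$ plus a remainder $\rho_J$. After multiplication by $n$, the projections contribute exactly $\langle u,Ku\rangle$. The remainders contribute as follows.

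- The summands of $n\int\rho_J\,d\Delta_id\Delta_{i'}$ that repeat an observation occur only for $i=i'$. Their total converges in probability to $\mathbb E\rho_J(X,X)/\nu_i$, where $X\sim P_i$. Summing over $J$ gives $\beta_h-\operatorname{tr}K$.
- The total of the other summands has second moment at most $C\|\rho_J\|_2^2$.
- Terms with one factor $\Delta$ and one factor $xP$ are bounded, uniformly in $x$, by expressions of the form $Cr\sqrt n\,\|\int\rho_J(y,\cdot)\,d\Delta_i(y)\|_2$. These have second moment at most $Cr^2\|\rho_J\|_2^2$.
- Terms with two factors $xP$ vanish by orthogonality.

The constants $C$ do not depend on $V$. Bounded functions are dense, so enlarging $V$ makes every $\|\rho_J\|_2$ as small as needed. If $V=H$, all $\rho_J$ vanish. □

### 3.2 Median of a Gaussian Quadratic

**Proposition 3** If $K$ is symmetric and $K\succeq-\lambda I$ with $\lambda\ge0$, then for every vector $b$,
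$$\mathbb P\big(\langle b,W\rangle+\langle W,KW\rangle\le\operatorname{tr}K+\lambda\big)\ge\tfrac12 .$$

Robert (1990) gives bounds of this kind for the noncentral $\chi^2$ distribution. Our proof draws on the relation between the half-level set of the heat flow and motion by mean curvature (Evans 1993).

*Proof.* *Step 1.* Let $f(x)=\langle x,Ax\rangle$ on $\mathbb R^d$ with $A\succ0$, and put $\kappa=\operatorname{tr}A-\lambda_{\max}(A)$. Let $M(t,x)$ be the median of $f(x+\sqrt t\,W)$. We show that
$$M(1,x)\ge f(x)+\kappa .\tag{3}$$

The function $p(t,x,y)=\mathbb P(f(x+\sqrt t\,W)\le y)$ is smooth for $t,y>0$, with $p_y>0$ and $p_t=\frac12\Delta_xp$. Hence $M$, defined by $p(t,x,M)=1/2$, is smooth. Ehrhard's inequality for translates of $\{f\le y\}$ shows that $\Phi^{-1}(p)$ is concave in $x$. Since $\Phi''(0)=0$, we have $\nabla_x^2p\preceq0$ wherever $p=1/2$.

At a given point, choose an orthonormal basis $e_1,\ldots,e_d$ with $e_2,\ldots,e_d$ orthogonal to $\nabla_xM$. Implicit differentiation gives $p_t=-p_yM_t$, and $p_{e_je_j}=-p_yM_{e_je_j}$ for $j\ge2$. As $p_{e_1e_1}\le0$,
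$$M_t\ge\frac12\sum_{j\ge2}M_{e_je_j}.\tag{4}$$
Also $M(t,x)\ge f(x)$, because $f(x+v)\ge f(x)$ whenever $\langle\nabla f(x),v\rangle\ge0$.

For $0<\epsilon<1$, consider on $(0,1]\times\mathbb R^d$ the function
$$D(t,x)=M(t,x)-(1-\epsilon)(f(x)+\kappa t)+\epsilon(1+t)\ \ge\ \epsilon f(x)-\kappa t+\epsilon .$$
It is positive for small $t$ and for large $|x|$. If it is not positive everywhere, there is a first time at which it vanishes at some point. There $D_t\le0$ and $\nabla^2_xM\succeq2(1-\epsilon)A$. But then (4) gives $M_t\ge(1-\epsilon)\kappa$, so $D_t\ge\epsilon$, a contradiction. Letting $\epsilon\downarrow0$ proves (3). Completing the square, the median of $\langle W,AW\rangle+\langle b',W\rangle$ is at least $\kappa$ for every $b'$.

*Step 2.* Split the space into the negative eigenspace of $K$ and its orthogonal complement. The polynomial in the statement becomes $g_+(W')-g_-(W'')$, with $W',W''$ independent and $g_\pm$ convex quadratics without constant term. If $K\succeq0$, Kwapień's bound already gives the result.

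Otherwise, $g_-(W'')$ has the law of $\psi(N)$ with $\psi$ convex and nondecreasing and $N$ independent of $W'$. Step 1 gives $\psi(0)\ge\mathbb Eg_--\lambda$. By convexity, $\psi(N)\ge\psi(0)+\theta N$ for some $\theta$. The function $g_+(W')-\theta N$ is convex in $(W',N)$, so it is at most its mean $\mathbb Eg_+$ with probability at least $1/2$. On this event,
$$g_+(W')-\psi(N)\le\mathbb Eg_+-\mathbb Eg_-+\lambda=\operatorname{tr}K+\lambda. \qquad\square$$

### 3.3 Calibrating the Ball

*Proof of Theorem 1.* By the symmetry $h\mapsto1-h$, it suffices to show that
$$\liminf_n\mathbb P\big(\mathscr L(h_n)\le Z_{h_n}(P)+c/n\big)\ge1-\alpha/2\tag{5}$$
for every sequence $h_n\in\mathscr H$ with values in $[0,1]$. Passing to subsequences, we may assume that $h_n\to h$, and that either $\sqrt n|b_{h_n}|\to\infty$ or $\sqrt n\,b_{h_n}\to b$. Apply Proposition 2 with $r<z_{1-\alpha/2}$.

In the first case, take $x=-rb_{h_n}/|b_{h_n}|$. The linear term dominates (2), which is negative with probability tending to $\Phi(r)$.

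In the second case, $b_h=0$. Put
$$q(u)=\langle b,u\rangle+\langle u,Ku\rangle-\operatorname{tr}K+\beta_h .$$
Propositions 1 and 3, with $\lambda=\mu\tau$, give $\gamma\{q\le\tau\}\ge1/2$. By isoperimetry,
$$\mathbb P\Big(\min_{|x|\le r}q(W+x)\le\tau\Big)\ge\Phi(r).$$
This minimum is continuous in $W$. By (2), the portmanteau theorem and Chebyshev's inequality for $\xi_n$, the left side of (5) is at least $\Phi(r)-9\epsilon/(c-\tau)^2$.

In both cases, letting $\epsilon\downarrow0$ and $r\uparrow z_{1-\alpha/2}$ proves (5). □

*Proof of the upper bounds in Theorem 2.* By Jensen's inequality, every $Q$ in the EL ball satisfies $2\sum_in_i\mathrm{KL}(\hat P_i\|Q_i)\le\eta$. On finite supports, Taylor expansion turns this into
$$\sum_in_i\sum_{x:\,P_i(x)>0}\frac{(Q_i(x)-\hat P_i(x))^2}{P_i(x)}\le\eta+o_p(1).$$
The Cauchy–Schwarz inequality gives (ii) with $r=\sqrt\eta$. Theorem 1 now yields the upper bound in (a).

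For (b), fix $\epsilon>0$ and set
$$r=\sqrt{\delta(c)k}+z_{1-\alpha}/\sqrt2+\epsilon,\qquad\sqrt\eta=r+\epsilon .$$
Use the same two cases, with $V=H$. In the first, the limiting coverage is at least $2\Phi(r)-1\ge1-\alpha$ for large $k$.

In the second, $q(u)=\langle b,u\rangle+\langle u,Ku\rangle$. Proposition 1 for $h$ and $1-h$ gives
$$\|K\|\le\tau,\qquad|\operatorname{tr}K_{ii}|\le a_i .\tag{6}$$
By adding coordinates on which $q$ does not depend, we may assume that each block has dimension $d=k-1$. By (2), it suffices to prove the following for all large $k$, uniformly in $b$ and in $K$ satisfying (6). With probability at least $1-\alpha$, both $\{q\le c-1/k\}$ and $\{-q\le c-1/k\}$ are within distance $r$ of $W$.

Let $s\in[0,1]^m$ solve (1) with $c-2/k$ in place of $c$. Define
$$\Theta(W)=\big(s_i\sqrt d\,W_i/|W_i|\big)_{i\le m}.$$
By (6), $\langle\Theta,K\Theta\rangle$ is at least $-\tau md$ and has mean $\sum_is_i^2\operatorname{tr}K_{ii}\le c-2/k$. By Markov's inequality, it is at most $c-1/k$ with probability at least $1/\{k(c+\tau mk)\}$. The symmetry $W\mapsto-W$ preserves this event and reverses the sign of $\langle b,\Theta\rangle$. Hence
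$$\gamma\{q\circ\Theta\le c-1/k\}\ge\frac1{2k(c+\tau mk)} .$$
By isoperimetry, with probability $1-o(1)$ this set contains a point $W'$ with $|W'-W|\le3\sqrt{\log k}$.

For unit vectors $e,e'$ we have $|ye-y'e'|^2=(y-y')^2+yy'|e-e'|^2$. The directions of $W_i$ and $W_i'$ differ by at most $2|W_i-W_i'|/|W_i|$. Therefore
$$|\Theta(W')-W|^2\le\sum_i\big(|W_i|-s_i\sqrt d\big)^2+36\log k\,\max_i\frac{\sqrt d}{|W_i|}.\tag{7}$$
The same argument applies to $-q$, with the same right side.

The variables $|W_i|-\sqrt d$ converge to independent $N(0,1/2)$ variables, and $|\mathbf 1-s|=\sqrt{\delta(c)}+O(1/k)$ with $\delta(c)>0$. So the square root of the right side of (7), minus $\sqrt{\delta(c)k}$, converges in law to $N(0,1/2)$. Thus both distances are at most $r$ with probability at least $\Phi(z_{1-\alpha}+\sqrt2\epsilon)-o(1)$, which exceeds $1-\alpha$ for large $k$. □

## 4 ARBITRARY UNCERTAINTY SETS

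Both lower bounds use the *collision output* $h^0$, the indicator that two slots of the same model take the same value.

### 4.1 Finite Supports

*Proof of the lower bounds in Theorem 2.* Fix a rule satisfying (i) and (ii). We first prove (b), with $k\ge\max_iT_i$ fixed until the last step. Put $d=k-1$.

*Step 1: The collision probability.* Let $P^0$ be the tuple of uniform distributions. With $e_T$ the elementary symmetric polynomial of degree $T$,
$$Z_{h^0}(Q)=1-\prod_iT_i!\,e_{T_i}(Q_i).$$
By Maclaurin's inequality, $P^0$ is the unique minimizer. For $y\in\mathbb R^k$ with zero sum,
$$e_T(\mathbf 1+y)=\binom kT-\binom{k-2}{T-2}\frac{|y|^2}2+O(|y|^3).$$
For a tuple $\Delta$ of zero-sum vectors, put $\iota(\Delta)=(\sqrt{n\nu_ik}\,\Delta_i)_i$, viewed as a point of $\mathbb R^{md}$. Then
$$Z_{h^0}(P^0+\Delta)-Z_{h^0}(P^0)=\frac{\pi_k}{nd}\sum_ia_i|\iota(\Delta)_i|^2+O(|\Delta|^3),\tag{8}$$
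where $\pi_k=1-Z_{h^0}(P^0)=1-O(1/k)$. Define the ellipsoid
$$E=\Big\{u:\sum_ia_i|u_i|^2\le cd/\pi_k\Big\}.$$

*Step 2: A hard output for every nearby $P$.* For $0<\epsilon<1$, let $\mathscr N$ consist of all $P$ with $|kP_i(x)-1|<\epsilon$ for every $i,x$. For $P\in\mathscr N$, the vector $R_i=(P^0_i-(1-\epsilon)P_i)/\epsilon$ is a distribution. Let $h_P$ be the conditional probability of a collision after each slot $(i,t)$ is independently replaced, with probability $\epsilon$, by a draw from $R_i$. Then $0\le h_P\le1$ and
$$Z_{h_P}(Q)=Z_{h^0}\big(P^0+(1-\epsilon)(Q-P)\big).$$
By (8) and uniqueness of the minimizer, for large $n$ the widened interval can cover $Z_{h_P}(P)$ only if some $Q\in\mathscr A$ has $\iota(Q-P)\in E_\epsilon:=(1-\epsilon)^{-2}E$. Writing $B=\iota(\mathscr A-\hat P)$, coverage therefore implies
$$\iota(P-\hat P)\in B+E_\epsilon .\tag{9}$$

*Step 3: The diameter of $B$.* For a unit vector $v$ with zero-sum blocks, consider the linear output $\sum_i\sqrt{\nu_ik}\,v_i(X_i(1))$. Its interval has length $n^{-1/2}$ times the width of $B$ in direction $v$. For $P\in\mathscr N$, it has $n\sigma_n^2\le1+\epsilon+o(1)$. Apply (ii) to a finite $\epsilon$-net of directions. With probability tending to one,
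$$\operatorname{diam}B\le2r_\epsilon,\qquad r_\epsilon=\frac{(1+\epsilon)r+\epsilon}{1-\epsilon}.$$
On this event, Ehrhard's inequality for $G=\overline{\operatorname{conv}}\,B+E_\epsilon$ and $-G$ gives
$$\gamma(G)\le\gamma\big(\tfrac12(G-G)\big)\le\mathbb P\big(\operatorname{dist}(W,E_\epsilon)\le r_\epsilon\big).\tag{10}$$

*Step 4: Averaging over $P$.* Give $P$ the uniform prior on $\mathscr N$. By the Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1), the posterior law of $\iota(P-\hat P)$ converges in total variation, in probability, to the centered normal law with the correspondingly scaled multinomial covariance at the true parameter. That law is within total variation $\epsilon'$ of $\gamma$ uniformly over $\mathscr N$, where $\epsilon'\to0$ as $\epsilon\to0$.

Given the data and the rule's randomization, $B$ is fixed. So (i), Fatou's lemma, (9) and (10) give
$$1-\alpha\le\mathbb P(\operatorname{dist}(W,E_\epsilon)\le r_\epsilon)+\epsilon'.$$
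Letting $\epsilon\downarrow0$, we obtain
$$1-\alpha\le\mathbb P(\operatorname{dist}(W,E)\le r).\tag{11}$$

*Step 5: Large $k$.* Let $D(y)$ be the distance from $y\in\mathbb R^m$ to $\{s:\sum_ia_is_i^2\le c\}$. Since $c<\tau$, the point $\mathbf 1$ lies outside this convex set. Thus $D$ is differentiable at $\mathbf 1$, with a unit gradient, and $D(\mathbf 1)=\sqrt{\delta(c)}$. Moreover,
$$\operatorname{dist}(W,E)=\sqrt d\;D\big((|W_i|/\sqrt d)_i\big)+O(k^{-1/2}).$$
Hence $\operatorname{dist}(W,E)-\sqrt{\delta(c)k}$ converges in law to $N(0,1/2)$, and (11) proves (b).

For (a), use a fixed nonconstant linear output with direction $v$, rescaled to $[0,1]$. For large $n$, coverage implies (9) with $E_\epsilon$ replaced by the slab $\{|\langle v,u\rangle|\le\epsilon\}$. Steps 3 and 4, which hold for every $k\ge2$, then give $1-\alpha\le2\Phi(r)-1$. □

### 4.2 Unrestricted Inputs

*Proof of Theorem 3, lower bound.* Take any rule with the required coverage. Let each $A_i$ consist of $n^2$ independent uniform points of $[0,1]$, and let $P_i$ be uniform on $A_i$. The output $h^0$ has mean $O(n^{-2})$, and the output $\prod_i\mathbf 1\{X_i(1)\in A_i\}$ has mean one. With probability at least $1-2\alpha$, both are covered. On this event,
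$$\sup_{Q\in\mathscr A}Q_i(A_i)\ge1-c/n\quad\text{for every }i,\tag{12}$$
and some $Q^*\in\mathscr A$ has $Z_{h^0}(Q^*)\le c/n+O(n^{-2})$.

Let $D_i$ be the set of observations of model $i$, and let $\omega_i=\inf_{Q\in\mathscr A}Q_i(D_i)$. Put $p_i=\sum_xQ^*_i(\{x\})^2$, the probability that two given slots of model $i$ collide. Then
$$\omega_i^2/n_i\le p_i\le Z_{h^0}(Q^*)=O(1/n),$$
where the first inequality is Cauchy–Schwarz. Two distinct pairs of slots both collide with probability at most $\max_ip_i^{3/2}$. Bonferroni's inequality yields
$$\sum_i\binom{T_i}2\frac{\omega_i^2}{n_i}\le\frac cn+O(n^{-3/2}).$$
Thus $\min_i\omega_i\le\sqrt{c/\tau}+o(1)$, with a deterministic error that does not depend on the rule.

Condition on the data and the rule's randomization, and choose a sequence in $\mathscr A$ approaching the infimum $\omega_i$. Its members have countably many atoms in total. The unobserved points of $A_i$ are still independent and uniform, so they almost surely avoid these atoms. Hence $\inf_{Q\in\mathscr A}Q_i(A_i)=\omega_i$ almost surely.

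Combine this with (12). For some realization of $(A_1,\ldots,A_m)$, with probability at least $1-2\alpha>0$, the interval for one of the probabilities $P_i(A_i)$ has length at least $1-\sqrt{c/\tau}-o(1)$. □

*Proof of Theorem 3, upper bound.* For $c=0$, use the set of all distributions. Otherwise fix $s\in(0,1]$ with $s^2\tau<c$, and put $\epsilon=(c-s^2\tau)/2$. For a constant $C_0$ chosen below, let $\mathscr A$ consist of all tuples
$$Q_i=sQ_i'+(1-s)R_i,\qquad \sup_A|Q_i'(A)-\hat P_i(A)|\le C_0/\sqrt n,$$
where the $R_i$ are arbitrary distributions. Its intervals for probabilities have length at most $1-s+2C_0/\sqrt n$. We verify its coverage for all large $n$. All constants below are independent of $n$, $P$ and $h$.

View $Y=Z_h(s\hat P+(1-s)P)$ as a function of the $n$ observations. In a run under this mixture, each slot selects an observation with probability $s$, and otherwise receives a fresh draw. Averaged over the data, the run has its true law unless two slots select the same observation. Therefore
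$$|\mathbb EY-Z_h(P)|\le s^2\sum_i\binom{T_i}2\frac1{n_i}=\frac{s^2\tau+o(1)}n .\tag{13}$$

We claim that $\mathbb P(Y\le\mathbb EY+\epsilon/n)\ge p$ for a constant $p>0$. Write $n(Y-\mathbb EY)=Y_1+Y_2$, where $Y_1$ is the first-order part of the Hoeffding decomposition. By multilinearity, the first differences of $Y$ in one observation are $O(n^{-1})$, and its mixed differences in two observations are $O(n^{-2})$. So $Y_1$ is a sum of independent, centered, uniformly bounded variables. With $\mathbb E_j$ denoting integration over observation $j$,
$$\mathbb EY_2^2\le n^2\sum_{j<j'}\mathbb E\big[\{(I-\mathbb E_j)(I-\mathbb E_{j'})Y\}^2\big]\le C .$$

Let $v=\operatorname{Var}Y_1$. If $v$ exceeds a sufficiently large constant $v_0$, the Berry–Esseen and Chebyshev inequalities give
$$\mathbb P(Y_1+Y_2\le0)\ge\Phi(-1)-C/\sqrt v-C/v\ge0.1 .$$
Otherwise Cantelli's inequality gives $\mathbb P(Y_1+Y_2\le\epsilon)\ge\epsilon^2/(\epsilon^2+v_0+C)$. This proves the claim.

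By the bounded differences inequality (McDiarmid 1989), the Hamming distance from $n$ independent observations to a set of probability at least $p$ exceeds $\sqrt n\,(\sqrt{\log(1/p)/2}+t)$ with probability at most $e^{-2t^2}$. So with probability at least $1-\alpha/2$, changing $O(\sqrt n)$ observations produces a data set on which $Y\le\mathbb EY+\epsilon/n$.

Let $Q'$ be the tuple of its empirical distributions. For a large enough $C_0$, we have $sQ'+(1-s)P\in\mathscr A$. By (13), $\mathscr L(h)\le Z_h(P)+c/n$ for all large $n$. Applying the same argument to $1-h$ gives $C_n(P,h)\ge1-\alpha$.

If $c>\tau$, take $s=1$. If $0<c\le\tau$, let $n\to\infty$ and then $s\uparrow\sqrt{c/\tau}$. □

## 5 CONCLUSION

We have determined the cost of making one uncertainty set valid for all simulation outputs in $[0,1]$, with fixed run lengths of at least two and proportional data sizes. Any margin $c/n$ with $c>\tau$ makes the EL ball with one degree of freedom asymptotically valid. For $0<c<\tau$, inputs with many categories require $\delta(c)k$ degrees of freedom, and changing the shape of the set does not help. For unrestricted inputs, uniform validity below the threshold forces intervals that do not shrink. We have not settled the boundary case $c=\tau$ in Theorems 1 and 2, or the tradeoff when the run lengths grow with the data.
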